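# Forward Differences Can Make Local Models Overfit in Zeroth-Order Decentralized SGD with Changing Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order decentralized stochastic gradient descent (ZO-DSGD) replaces gradients by finite differences with a perturbation parameter $\epsilon$. Its known generalization bounds require $\epsilon=\mathcal O(1/(mn))$ for $m$ clients with $n$ samples each, and the bound for local models has a term that first-order DSGD does not need. In this paper, we study the effect of $\epsilon$ for convex, $L$-Lipschitz and $\beta$-smooth losses. Let $R=\frac12\beta\epsilon d^{3/2}(\sum_t\eta_t^2/K)^{1/2}$, where $d$ is the dimension, $K$ is the number of directions and $\eta_t$ are the learning rates. In the known stable range of learning rates, forward differences add at most $\mathcal O(\min\{LR,\,LR/\sqrt n+\beta R^2\})$ to the local generalization bound, and central differences add nothing. Our main result is a matching lower bound, for $d\ge100n$, constant stable learning rates above a large multiple of $K/(\beta d^2)$, and sufficiently many clients and iterations. It is attained with heterogeneous data and a changing topology that returns an arbitrarily small share of a client's updates to that client. Consequently, up to one additive term, the condition on $\epsilon$ can be relaxed to order $1/\sqrt{mn}$, and in this range of learning rates no further.

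## Introduction

Zeroth-order (ZO) methods train a model from loss values alone (Duchi et al. 2015; Nesterov and Spokoiny 2017). In ZO-DSGD, every client estimates a gradient by forward differences along random directions, takes a step, and averages with its current neighbors.

The generalization of such methods is usually analyzed through algorithmic stability (Bousquet and Elisseeff 2002; Hardt, Recht, and Singer 2016). For forward differences, these analyses make $\epsilon$ decrease with the sample size, so that the finite-difference error can be neglected (Nikolakakis et al. 2022; Liu et al. 2024). They do not tell us whether this error can cause overfitting. There is reason to think it cannot. The estimator is unbiased for the gradient of a smoothed convex loss, and on quadratic objectives its finite-difference error is additive noise that leaves the stability threshold unchanged (Song et al. 2026).

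Hu et al. (2025) analyze ZO-DSGD with changing topology. They bound the generalization error of the model at client $i$ by a multiple of $\frac1n\sum_t\eta_t(\mathbf W^{T-1:t}_{ii}+\frac1m)$, where $\mathbf W^{T-1:t}$ is a product of mixing matrices. The first summand measures how much of the client's own updates returns to it, and it suffices for first-order DSGD. The second pays for the finite-difference error. This leads to our question: **Do forward differences really hurt generalization, and how large can $\epsilon$ be?**

We answer it for smooth convex losses. Our contributions are as follows.

- We prove upper bounds for every $\epsilon>0$ and every sequence of doubly stochastic mixing matrices, at all learning rates allowed by Hu et al. For central differences, the bounds do not depend on $\epsilon$.
- We prove that the finite-difference term in the local bound is tight up to an absolute constant. This needs $d\ge100n$, a constant learning rate that is not too small (Assumption 3), and many clients and iterations. ZO-DSGD can then have constant local generalization error on a problem where the error of DSGD is arbitrarily small.
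- At these learning rates, we show that $1/\sqrt{mn}$ is the critical order of $\epsilon$ for the bounds of Hu et al., when one additive term is allowed. For local models with $d\ge100n$, we identify the threshold in all parameters. For the consensus model, we identify its exponent in $mn$.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\Pi_C$ for the projection onto a closed convex set $C$. We set $\Gamma=\sqrt{(K+d-1)/K}$ and $r=\epsilon\sqrt d$. The vector $v$ is uniform on $\sqrt d\,\mathbb S^{d-1}$, and $\xi$ is uniform on the ball of radius $r$ about the origin. For a function $h$, let $h_\epsilon(x)=\mathbb Eh(x+\xi)$.

## Preliminaries

### Decentralized Learning with Heterogeneous Data

Client $i\in[m]$ holds a set $S_i$ of $n$ independent samples from a distribution $\mathcal D_i$, independently of the other clients. Its population risk is $F_i(x)=\mathbb E_{Z\sim\mathcal D_i}f(x,Z)$, and $F_{S_i}$ is its empirical risk. Let $F$ and $F_S$ be their averages over the clients. Starting from $x_i^0=0\in\mathbb R^d$, ZO-DSGD iterates
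$$x_i^{t+1}=\sum_{j=1}^m\mathbf W^t_{ij}\,(x_j^t-\eta_tg_j^t),\qquad t=0,\dots,T-1 .$$
The consensus model is $x^T=\frac1m\sum_ix_i^T$. The global and local generalization errors are
$$\mathrm{gen}=\mathbb E[F(x^T)-F_S(x^T)],\qquad \mathrm{gen}_i=\mathbb E[F_i(x_i^T)-F_{S_i}(x_i^T)].$$

### Zeroth-order Oracles

At each step, client $j$ draws $z$ uniformly from $S_j$ and fresh independent copies $v_1,\dots,v_K$ of $v$. With $h=f(\cdot,z)$, it uses the *forward* estimator $g_j^t=g(x_j^t)$, where
$$g(x)=\frac1K\sum_{k=1}^K\frac{h(x+\epsilon v_k)-h(x)}{\epsilon}\,v_k .$$
The *central* estimator $g^{\rm c}$ has numerator $\frac12(h(x+\epsilon v_k)-h(x-\epsilon v_k))$ instead. For the analysis we also use the *centered* estimator $g^\circ$, with numerator $h(x+\epsilon v_k)-\mathbb Eh(x+\epsilon v)$.

### Assumptions and Definitions

**Assumption 1 (Losses)** *Each $f(\cdot,z)$ is convex, $L$-Lipschitz and $\beta$-smooth on $\mathbb R^d$.*

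**Assumption 2 (Topology and stable learning rates)** *The matrices $\mathbf W^t$ are deterministic and doubly stochastic, and $0<\eta_t\le 2/(\beta\Gamma^2)$.*

The next assumption is used only for lower bounds. In it, $C_0$ is a sufficiently large absolute constant.

**Assumption 3** *The learning rate is a constant $\eta$ with $C_0K/(\beta d^2)\le\eta\le2/(\beta\Gamma^2)$.*

**Remark 1** Assumption 3 implies $d\ge C_0/2$. If $d\ge\max\{K,C_0\}$, it covers the largest rate in Assumption 2 and rates smaller than that by a factor of order $d$.

**Definition 1** *Let $\mathbf W^{T-1:t}=\mathbf W^{T-1}\cdots\mathbf W^t$. The return weight of client $i$ and the noise radius are*
$$G_i=\sum_{t<T}\eta_t\mathbf W^{T-1:t}_{ii},\qquad R=\frac{\beta\epsilon d^{3/2}}2\Big(\frac1K\sum_{t<T}\eta_t^2\Big)^{1/2}.$$
*We also write*
$$\Phi_N(R)=\min\Big\{LR,\ \frac{LR}{\sqrt N}+\beta R^2\Big\}.$$

Under Assumptions 1 and 2, and for $\epsilon\le L\Gamma/(\beta mnd^{3/2})$, Theorems 3 and 6 of Hu et al. (2025) state that
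$$|\mathrm{gen}|\le B:=\frac{3L^2\Gamma}{mn}\sum_{t<T}\eta_t,\qquad |\mathrm{gen}_i|\le B_i:=\frac{2L^2\Gamma}{n}\Big(G_i+\frac1m\sum_{t<T}\eta_t\Big).\tag{1}$$

In our lower bounds, an *instance* consists of a loss satisfying Assumption 1, distributions $\mathcal D_i$, and symmetric doubly stochastic matrices $\mathbf W^t$. It may depend on all parameters, including $\epsilon$, but not on the samples. All proofs are in the appendices.

## Generalization Error of the Consensus Model

### Stability Analysis

We first separate the stable part of the forward estimator from the rest.

**Lemma 1 (Growth recursion for every $\epsilon$)** *Let $h$ be convex and $\beta$-smooth, let $V=\beta^2\epsilon^2d^3/(4K)$, and let $\hat g$ be $g^\circ$ or $g^{\rm c}$.*

*(a) All three estimators have mean $\nabla h_\epsilon(x)$, and*
$$\mathbb E\|\hat g(x)\|^2\le\Gamma^2\,\mathbb E\|\nabla h(x+\xi)\|^2,\qquad \mathbb E\|g(x)\|^2\le\Gamma^2\,\mathbb E\|\nabla h(x+\xi)\|^2+V.$$

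*(b) If $0<\eta\le2/(\beta\Gamma^2)$ and the same directions are used at $x$ and $x'$, then*
$$\mathbb E\|(x-\eta\hat g(x))-(x'-\eta\hat g(x'))\|^2\le\|x-x'\|^2,$$
$$\mathbb E\|(x-\eta g(x))-(x'-\eta g^\circ(x'))\|^2\le\|x-x'\|^2+\eta^2V.$$

Thus ZO-DSGD stays within root-mean-square distance $R$ of a stable algorithm. The next lemma bounds the cost of this displacement.

**Lemma 2 (Generalization near a stable algorithm)** *Let Assumption 1 hold, let $Z_1,\dots,Z_N$ be independent, and put $H(x)=\frac1N\sum_j(\mathbb Ef(x,Z_j)-f(x,Z_j))$. Let $X$ and $Y$ be functions of these samples and of independent randomness. Let $Y^{(j)}$ be $Y$ with $Z_j$ replaced by an independent copy. If $\mathbb E\|Y-Y^{(j)}\|\le\gamma$ for all $j$ and $\mathbb E\|X-Y\|^2\le R^2$, then*
$$|\mathbb EH(X)|\le\tfrac32L\gamma+\tfrac52\Phi_N(R).$$

### Upper and Lower Bounds

**Theorem 3 (Upper bound)** *Under Assumptions 1 and 2, for every $\epsilon>0$,*
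$$|\mathrm{gen}|\le B+\tfrac52\Phi_{mn}(R).$$
*With central differences, the last term can be omitted.*

**Remark 2** For a constant learning rate, define
$$\epsilon_*=\frac{L}{\beta d^{3/2}}\sqrt{\frac{K\Gamma}{\beta\eta\,mn}},\qquad\text{so that}\qquad \beta R^2=\Big(\frac{\epsilon}{\epsilon_*}\Big)^2\frac{L^2\Gamma\eta T}{4mn}.\tag{2}$$
Since $\Phi_N(R)\le\frac32\beta R^2+L^2/(2\beta N)$, every $\epsilon\le\epsilon_*$ gives $|\mathrm{gen}|\le2(B+L^2/(\beta mn))$. The value $\epsilon_*$ exceeds the limit on $\epsilon$ in (1) by a factor of at least $\sqrt{K\Gamma mn/2}$.

The exponent of $mn$ in $\epsilon_*$ cannot be improved.

**Theorem 4 (Lower bound)** *Fix $L,\beta,d,K,\eta$ satisfying Assumption 3, and let $n\ge1$ and $\omega\ge1$. There are $T$ and $C$ such that, for infinitely many $m$, some instance with $\epsilon=C/\sqrt{mn}$ has*
$$\mathrm{gen}\ge\omega\Big(B+\frac{L^2}{\beta mn}\Big).$$

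## Generalization Error of Local Models

For local models, we determine the whole finite-difference term.

**Theorem 5 (Upper bound)** *Under Assumptions 1 and 2, for every $\epsilon>0$ and $i\in[m]$,*
$$|\mathrm{gen}_i|\le\frac{3L^2\Gamma G_i}{n}+\tfrac52\Phi_n(R).$$
*With central differences or exact gradients, the last term can be omitted.*

The following is our main result.

**Theorem 6 (Matching lower bound)** *There is an absolute constant $c_0>0$ with the following property. Fix $L,\beta,d,K,\eta$ satisfying Assumption 3, and let $d\ge100n$. For all $R,\delta>0$ there are $m_0$ and $T_0$ such that, whenever $m\ge m_0$, $T\ge T_0$ and $\epsilon$ is chosen to give noise radius $R$, some instance has*
$$G_1\le\delta\qquad\text{and}\qquad \mathrm{gen}_1\ge c_0\min\Big\{LR,\ \frac{LR}{\sqrt n}+\beta R^2\Big\}.$$

**Remark 3** Under these conditions, consider all networks and horizons with noise radius $R$ and $G_1\le\delta$. For small $\delta$, the worst local generalization error among them is $\Theta(\Phi_n(R))$.

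**Remark 4** Take $R=L/\beta$ and $m=m_0$, and let $T$ grow. Then $\epsilon\to0$, so all hypotheses of (1) eventually hold. ZO-DSGD still has $\mathrm{gen}_1\ge c_0L^2/\beta$. On the same instance, DSGD and the central-difference method have error at most $3L^2\Gamma\delta/n$. Hence the $1/m$ term in (1) cannot be dropped under any positive limit on $\epsilon$ that is independent of $T$.

**Corollary 7 (Threshold for $\epsilon$)** *Let the learning rate be constant.*

*(a) Under Assumptions 1 and 2, $\epsilon\le\epsilon_*$ implies $|\mathrm{gen}_i|\le2\big(B_i+L^2/(\beta n)\big)$.*

*(b) Let Assumption 3 hold, and let $\omega\ge1$, $n\ge\omega^2$ and $d\ge100n$. For some $m$, $T$ and $\epsilon\le\omega\epsilon_*$, there is an instance with*
$$\mathrm{gen}_1\ge\frac{c_0\omega^2}{18}\Big(B_1+\frac{L^2}{\beta n}\Big).$$

**Remark 5 (Mechanism)** The difference $g-g^\circ$ is mean-zero noise whose size depends on the curvature near the current model. We build a convex loss on which one coordinate switches this noise on or off while hardly moving itself. Further losses convert the length of the accumulated noise into a larger value of the same coordinate. The changing topology passes the model through these losses in turn, and gossip averaging removes the fluctuations. A small trace of the training set is thus doubled repeatedly, until it becomes a codeword of length $\Omega(R)$ on which the client overfits.

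## Related Work

Table 1 collects the closest conditions on $\epsilon$. Zeng and Lei (2026) already obtain a square-root condition on a single machine, for learning rates of order $1/\sqrt T$. Zeng, Lei, and Ying (2026) remove the condition for central differences in minimax problems, again at such learning rates. Our upper bounds allow constant learning rates and changing topology. Wang et al. (2026) study local models of first-order DSGD with changing topology. All of these works give upper bounds. We know of no earlier generalization lower bound in terms of $\epsilon$ for smooth convex losses.

| Algorithm | Reference | Learning rate | Perturbation | Lower bound |
|---|---|---|---|---|
| ZO-SGD | Nikolakakis et al. (2022); Liu et al. (2024) | $\mathcal O(1/t)$ | $\mathcal O(1/n)$ | – |
| ZO-SGD | Zeng and Lei (2026) | $\mathcal O(1/\sqrt T)$ | $\mathcal O(1/\sqrt n)$ | – |
| ZO descent-ascent, central | Zeng, Lei, and Ying (2026) | $\mathcal O(1/\sqrt T)$ | any | – |
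| ZO-DSGD, forward | Hu et al. (2025) | $\le2/(\beta\Gamma^2)$ | $\mathcal O(1/(mn))$ | – |
| ZO-DSGD, forward | This paper | $\le2/(\beta\Gamma^2)$ | $\mathcal O(1/\sqrt{mn})$ | Theorems 4, 6 |
| ZO-DSGD, central | This paper | $\le2/(\beta\Gamma^2)$ | any | – |

Table 1: Conditions in generalization bounds. The $\mathcal O$ notation shows only the dependence on time and sample size. The first three rows follow Table 2 of Zeng, Lei, and Ying (2026).

Several ingredients of our proofs come from earlier work. The formula for the mean in Lemma 1 appears in Flaxman, Kalai, and McMahan (2005), and Shamir (2017) used centering to bound the variance of central differences. Lemma 2 applies the second-moment argument of Bousquet and Elisseeff (2002) to gradients. The loss that penalizes a codeword on unseen samples adapts the constructions of Shalev-Shwartz et al. (2010) and Feldman (2016). Steering an algorithm to such a point underlies the lower bounds for nonsmooth gradient descent of Amir, Koren, and Livni (2021), Livni (2024), and Schliserman, Sherman, and Koren (2025). Smooth convex gradient steps at stable learning rates cannot amplify a perturbation, so the main new ingredient here is the amplifier of Remark 5.

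## Conclusion and Limitations

Forward differences can cause overfitting on smooth convex losses at stable learning rates. Under the conditions of Theorem 6, their worst-case cost for a local model is $\Theta(\Phi_n(R))$. Central differences remove this cost with fewer than twice as many evaluations.

Our lower bounds use designed heterogeneous data and a designed topology. We make no such claim for a single machine or a fixed graph. The constants are far from practical, and we do not estimate $m_0$ or $T_0$. For the consensus model, we do not prove that the whole term $\Phi_{mn}(R)$ is tight. We also do not address the factor $\Gamma$ in (1).

## Appendix A: Proofs of the Upper Bounds

**Proof of Lemma 1.** Every $C^1$ function $\psi$ on the closed ball of radius $r$ satisfies
$$\operatorname{Var}\psi(\epsilon v)\le\epsilon^2\,\mathbb E\|\nabla\psi(\xi)\|^2 .\tag{3}$$
This is the classical Steklov inequality for the ball. To verify it, replace $\psi$ by the harmonic extension of its boundary values, which does not increase the right side. Then expand in homogeneous harmonic polynomials. These are orthogonal on both sides of (3). By Green's identity, one of degree $j$ has $\mathbb E\|\nabla\psi(\xi)\|^2=(jd/r^2)\,\mathbb E\psi(\epsilon v)^2$, which proves (3).

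For $c\in\mathbb R$, let
$$Y=\frac1K\sum_k\Big(\frac{\psi(\epsilon v_k)-\mathbb E\psi(\epsilon v)}\epsilon+c\Big)v_k .$$
The divergence theorem gives $\mathbb EY=\mathbb E\nabla\psi(\xi)$. Since $\|v\|^2=d$, (3) gives
$$\mathbb E\|Y\|^2=\Big(1-\frac1K\Big)\|\mathbb EY\|^2+\frac dK\Big(\frac{\operatorname{Var}\psi(\epsilon v)}{\epsilon^2}+c^2\Big)\le\Gamma^2\,\mathbb E\|\nabla\psi(\xi)\|^2+\frac{dc^2}K .$$
Replacing $\psi$ by its odd part preserves $\mathbb E\nabla\psi(\xi)$ and does not increase $\mathbb E\|\nabla\psi(\xi)\|^2$. So the statements for $g^{\rm c}$ follow in the same way as those for $g^\circ$.

For (a), take $\psi=h(x+\cdot)$. The choice $c=0$ gives $g^\circ$. The choice $c=(\mathbb Eh(x+\epsilon v)-h(x))/\epsilon$ gives $g$. It lies in $[0,\beta\epsilon d/2]$, so $dc^2/K\le V$.

For (b), take $\psi=h(x+\cdot)-h(x'+\cdot)$ with the same two values of $c$. Co-coercivity of $\nabla h$ gives $\mathbb E\|\nabla\psi(\xi)\|^2\le\beta\langle\mathbb EY,x-x'\rangle$. Therefore
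$$\mathbb E\|x-x'-\eta Y\|^2\le\|x-x'\|^2-\eta(2-\eta\beta\Gamma^2)\langle\mathbb EY,x-x'\rangle+\eta^2dc^2/K,$$
and the middle term is nonpositive. ∎

**Proof of Lemma 2.** Exchanging $Z_j$ with its copy gives $|\mathbb EH(Y)|\le L\gamma$. As $H$ is $2L$-Lipschitz, $|\mathbb EH(X)|\le L\gamma+2LR$.

For the other bound, write $\nabla H=\frac1N\sum_j\chi_j$, where $\chi_j(x)=\nabla\mathbb Ef(x,Z_j)-\nabla f(x,Z_j)$. Then $\|\chi_j\|\le2L$. Also, $\chi_j$ is $\beta$-Lipschitz, because a difference of two convex $\beta$-smooth functions is $\beta$-smooth.

For $j\ne l$, the sample $Z_j$ is independent of $(Y^{(j)},Z_l)$, so $\mathbb E\langle\chi_j(Y^{(j)}),\chi_l(Y^{(j)})\rangle=0$. Replacing $Y^{(j)}$ by $Y$ changes this expectation by at most $4L\beta\gamma$. Hence $\mathbb E\|\nabla H(Y)\|^2\le4L^2/N+4L\beta\gamma$. Smoothness and Cauchy–Schwarz give
$$|\mathbb EH(X)|\le L\gamma+\frac{2LR}{\sqrt N}+2R\sqrt{L\beta\gamma}+\frac{\beta R^2}2 .$$
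Finally, $2R\sqrt{L\beta\gamma}\le L\gamma/2+2\beta R^2$. ∎

**Proof of Theorems 3 and 5.** Let $\hat x_j^t$ be the iterates obtained with $g^\circ$, using the same samples and directions. Lemma 1(b) and convexity of $\|\cdot\|^2$ give $\mathbb E\|x_j^T-\hat x_j^T\|^2\le R^2$ for all $j$. The same holds for the consensus models.

We bound the stability of $\hat x$ by the recursion of Hu et al. Replace one sample of client $i$, and let $\Delta^t\in\mathbb R^m$ list the expected distances between the two runs. A step on a common sample does not increase the expected distance, by Lemma 1(b). A step on the replaced sample has probability $1/n$ and adds at most $2\eta_tL\Gamma$, by Lemma 1(a). Thus, entrywise,
$$\Delta^{t+1}\le\mathbf W^t\Big(\Delta^t+\frac{2\eta_tL\Gamma}{n}e_i\Big),\qquad\text{so}\qquad\Delta_j^T\le\frac{2L\Gamma}n\sum_t\eta_t\mathbf W^{T-1:t}_{ji}.$$
For Theorem 5, apply Lemma 2 to the samples of client $i$, with $\gamma=2L\Gamma G_i/n$. For Theorem 3, average over $j$ and apply it to all samples, with $\gamma=2L\Gamma\sum_t\eta_t/(mn)$. Central differences and exact gradients obey the same recursion, so for them we may take $X=Y$. ∎

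## Appendix B: The Amplifier

In this appendix, Assumption 3 holds. Asymptotic notation refers to $\epsilon\to0$ with the other parameters fixed, and is uniform over starting points in any bounded set.

### Relays

A *relay of width $Q$* is a finite list of stages acting on $Q$ points, called *copies*. In a stage, the copies independently take a prescribed number of steps $x\mapsto x-\eta g(x)$ on a prescribed loss $h$. If the stage is *pooled*, every copy is then replaced by the mean of all copies. The input is a common starting point, and the output is the final mean.

ZO-DSGD can execute any relay. Assign to each stage a group of $Q$ clients whose distribution is a point mass at a symbol $z$ with $f(\cdot,z)=h$. At the last step of the stage, mix this group with the next one by
$$\begin{pmatrix}0&\mathbf E\\ \mathbf E&0\end{pmatrix},\qquad \mathbf E=\tfrac1Q\mathbf 1\mathbf 1^\top\ \text{ if the stage is pooled},\quad \mathbf E=I_Q\ \text{ otherwise}.\tag{4}$$
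Use the identity on all other clients and at all other steps. These matrices are symmetric and doubly stochastic.

Let $\phi_\lambda(s)=\lambda s^2/2$ for $0\le s\le L/\lambda$, continued with slope $L$ for larger $s$. For a nonempty closed convex set $C$ and $0<\lambda\le\beta$, the loss $h=\phi_\lambda(\operatorname{dist}(\cdot,C))$ is a Moreau envelope of $L\operatorname{dist}(\cdot,C)$. It is convex, $L$-Lipschitz and $\lambda$-smooth. It satisfies $\|\nabla h\|^2\le2\lambda h$ and $h\le h_\epsilon$.

Suppose $\lambda\le\beta/4$, so that $2\eta\lambda\Gamma^2\le1$, and put $\Lambda^2=\eta\lambda d^2/(4K)$. Lemma 1(a) gives
$$\eta^2\,\mathbb E\|g(x)\|^2\le2\eta^2\lambda\Gamma^2h_\epsilon(x)+\eta\lambda r^2\Lambda^2 .\tag{5}$$
For $x^*\in C$, convexity gives $\langle\nabla h_\epsilon(x),x-x^*\rangle\ge h_\epsilon(x)-\lambda r^2/2$. Hence
$$\mathbb E\|x-\eta g(x)-x^*\|^2\le\|x-x^*\|^2-\eta h_\epsilon(x)+\eta\lambda r^2(1+\Lambda^2).\tag{6}$$
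Both inequalities also hold for the untruncated loss $\frac\lambda2\operatorname{dist}^2(\cdot,C)$.

**Lemma 8 (Projection stage)** *Fix $C$, and run $M=\lceil1/\epsilon\rceil$ steps from $x_0$ with $\lambda=\sqrt\epsilon$. Then $x_M-\Pi_Cx_0\to0$ in probability, and*
$$\mathbb P\big(\operatorname{dist}(x_M,C)>30r\big)\le1/225+o(1).$$

*Proof.* First use the untruncated loss, and let $\Delta_t=\operatorname{dist}^2(x_t,C)$. For small $\epsilon$ we have $\Lambda\le1$. Applying (6) with $x^*=\Pi_Cx_t$ gives
$$\mathbb E[\Delta_{t+1}\mid x_t]\le(1-\eta\lambda/2)\Delta_t+2\eta\lambda r^2 .$$
So $\mathbb E\Delta_M\le e^{-\eta\lambda M/2}\Delta_0+4r^2=(4+o(1))r^2$, and Markov's inequality gives the second claim.

By (6), $\eta\sum_t\mathbb Eh_\epsilon(x_t)=\mathcal O(1)$. Then (5) gives $\eta^2\sum_t\mathbb E\|g(x_t)\|^2=o(1)$. Gradient steps on $h_\epsilon$ are nonexpansive, so this sum bounds the mean squared distance from $x_M$ to gradient descent on $h_\epsilon$. That trajectory stays within $M\eta\lambda r=o(1)$ of gradient descent on $h$. The latter ends at $\Pi_Cx_0+(1-\eta\lambda)^M(x_0-\Pi_Cx_0)$, which proves the first claim.

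Finally, $\Delta_t+2(M-t)\eta\lambda r^2$ is a nonnegative supermartingale, and $L/\lambda\to\infty$. With probability $1-o(1)$, no query reaches distance $L/\lambda$ from $C$. On this event, the truncated and untruncated runs agree. ∎

### Amplifying One Bit

Let $p=\lceil d/3\rceil$ and $1\le q\le d-2p$. Split the coordinates as
$$x=(y,u,w,\pi)\in\mathbb R^q\times\mathbb R^p\times\mathbb R^p\times\mathbb R^{d-2p-q},$$
and identify $y\in\mathbb R^q$ with $(y,0,0,0)$. We say that $x$ *stores* $b\in\{\pm1\}^q$ with margins $a_1,\dots,a_q>0$ if $b_ly_l\ge a_l$ for all $l$. Put
$$A=2000,\qquad\sigma=\frac{\eta\beta\epsilon d^{3/2}}{8\sqrt K},\qquad\text{so that}\quad R=4\sigma\sqrt T .$$

We use Khintchine's inequality for vectors $z_j$ and independent uniform signs:
$$\mathbb E\Big\|\sum_j\pm z_j\Big\|\ge\frac1{\sqrt3}\Big(\sum_j\|z_j\|^2\Big)^{1/2}.\tag{7}$$
It follows from Hölder's inequality, since the fourth moment of the norm is at most three times the square of its second moment.

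**Lemma 9** *Fix margins $a_1,\dots,a_q$ and an index $j$ with $a:=a_j=\min_la_l$. There is a relay of width $Q$ with four stages and duration $A^2a^2/\sigma^2+\mathcal O(1/\epsilon)$ that has the following property for every $b$. If the input stores $b$ with these margins, then the output stores $b$ with margins*
$$a_j'=4\cdot2^{-1/q}a_j,\qquad a_l'=2^{-1/q}a_l\quad(l\ne j),$$
*except with probability at most $18A^2q^3/Q+o(1)$.*

*Proof.* Set $s=Aa$, $\zeta=1/6000$ and $\kappa=30r/a$. Define a thin cone by
$$\rho(y)=\kappa\big((1+2\zeta)a-y_j\big),\qquad \mathcal K=\{x:\|u\|\le\rho(y)\}.$$
The stages are as follows, and only the last one is pooled.

1. Project onto the box $\prod_l[-a_l,a_l]\subset\mathbb R^q$.
2. Run $M=\lceil s^2/\sigma^2\rceil$ steps on $h=\phi_\lambda(\operatorname{dist}(\cdot,\mathcal K))$, with $\lambda=\beta/4$.
3. Project onto $\{y_j=-s/160\}$.
4. Project onto $\{\|w\|\le y_j+s/160\}$.

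Let $x^*=(a_lb_l)_{l\le q}$, which lies in $\mathcal K$. By Lemma 8, each copy ends stage 1 within a deterministic distance $o(1)$ of $x^*$, with probability $1-o(1)$. Condition on this event for every copy. The copies remain independent and identically distributed.

Let $x_0,\dots,x_M$ be the path of one copy in stage 2. In this stage, $\sigma^2=\eta\lambda r^2\Lambda^2$ and $\Lambda^2\ge C_0/16$. Summing (6) gives, for small $\epsilon$,
$$\mathbb E\|x_M-x^*\|^2+\eta\sum_{t<M}\mathbb Eh_\epsilon(x_t)\le2s^2 .\tag{8}$$
This also holds conditionally on $x_0$.

*Step 1: if $b_j=-1$, then $\mathbb E\|w_M\|\le s/150$.* On the ball of radius $r$ about $x_0$, we have $\rho\ge(60-o(1))r$. If $\|u_0\|\le30r$, this ball lies in $\mathcal K$. All finite differences then vanish, and the copy never moves. The opposite event has probability at most $1/225+o(1)$, by Lemma 8. So (8) gives $\mathbb E\|w_M\|\le\sqrt2s/225+o(1)\le s/150$.

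*Step 2: if $b_j=1$, then $y_j$ stays in the window $|y_j-a|\le\zeta a$ with probability at least $3/4$.* Within distance $r$ of the window, we have $0<\rho\le r/50$ and
$$\operatorname{dist}(x,\mathcal K)=\frac{(\|u\|-\rho(y))_+}{\sqrt{1+\kappa^2}}.\tag{9}$$
There $|\partial_{y_j}h|\le\kappa\sqrt{2\lambda h}$, so $|\partial_{y_j}h_\epsilon|\le\kappa\sqrt{2\lambda h_\epsilon}$ in the window. By (8) and Cauchy–Schwarz, the expected total absolute drift of $y_j$ before it exits is at most
$$2\kappa s\sqrt{\eta\lambda M}\le61A^2a/\Lambda .$$

For the martingale part, let $D=(h(x+\epsilon v)-h(x))/\epsilon$. Smoothness gives $|D|\le|\langle\nabla h(x),v\rangle|+\lambda\epsilon d/2$. Also, $\mathbb E[\langle z,v\rangle^2\langle e_j,v\rangle^2]\le3\|z\|^2$ for every vector $z$. Since $\eta\lambda\le K/(2d)$, the conditional variance of one increment of $y_j$ is at most
$$\frac{\eta^2}K\Big(12\lambda h(x)+\frac{\lambda^2\epsilon^2d^2}2\Big)\le\frac{6\eta h_\epsilon(x)+2\sigma^2}{d}.$$
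By (8), the total variance is at most $15s^2/d$.

An exit requires the drift or the martingale to reach $\zeta a/3$ in absolute value. Markov's and Doob's inequalities bound its probability by
$$\frac{183A^2}{\zeta\Lambda}+\frac{135A^2}{\zeta^2d}.$$
This is at most $1/4$ when $C_0$ is a large enough absolute constant.

*Step 3: if $b_j=1$, then $\mathbb E\|w_M\|\ge s/53$.* Call $x$ *good* if it is in the window and $\|u\|\le\sqrt\epsilon$. At the other points of the window, (9) gives $h\ge\lambda\epsilon/4$. By (8), the expected time spent at those points is $\mathcal O(1/\epsilon)=o(M)$. Together with Step 2, this shows that the expected number of good times is at least $M/2$.

Fix a good $x$, and let $v^u,v^w$ be the corresponding blocks of $v$. Within distance $r$ of $x$, the loss is $\frac{\lambda'}2(\|u\|-\rho(y))_+^2$, where $\lambda'=\lambda/(1+\kappa^2)$. Freezing $\rho$ at its value at $x$ changes this by $\mathcal O(\sqrt\epsilon\,\kappa r)=o(r^2)$. For fixed $\rho$, the function $\|u\|^2-(\|u\|-\rho)_+^2$ is $2\rho$-Lipschitz. Therefore
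$$\epsilon D\ge\lambda'\epsilon\langle u,v^u\rangle+\frac{\lambda'\epsilon^2}2\|v^u\|^2-\frac{\lambda r^2}{50}-o(r^2).$$
Multiply by $\|v^w\|^2$ and take expectations. The first term vanishes by symmetry. Moreover, $\mathbb E\|v^w\|^2=p$ and $\mathbb E\|v^u\|^2\|v^w\|^2=p^2d/(d+2)\ge pd/4$. Thus $\mathbb E[\epsilon D\|v^w\|^2]\ge p\lambda r^2/10$. As $\|v^w\|\le\sqrt d$,
$$\mathbb E\big[|D|\,\|v^w\|\big]\ge\lambda rd/30 .\tag{10}$$

Now $w_M-w_0=-\frac\eta K\sum_{t,k}D_{t,k}v^w_{t,k}$. The loss does not depend on $w$. Multiplying the vectors $v^w_{t,k}$ by independent signs therefore preserves the law of the directions and changes no $D_{t,k}$. By (7), Cauchy–Schwarz and (10),
$$\mathbb E\|w_M-w_0\|\ge\frac{\eta}{K\sqrt{3MK}}\sum_{t,k}\mathbb E\big[|D_{t,k}|\,\|v^w_{t,k}\|\big]\ge\frac{\eta\lambda rd\sqrt M}{60\sqrt{3K}}=\frac{\sigma\sqrt M}{30\sqrt3}\ge\frac s{52}.$$
Since $\|w_0\|=o(1)$, Step 3 follows.

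*Step 4: conversion and pooling.* By (8), $x_M$ is bounded in probability, so Lemma 8 applies to stages 3 and 4. Up to an error that tends to zero in probability, they replace $y_j$ by $\|w_M\|/2-s/160$ and leave the other $y_l$ unchanged. Each of these ideal coordinates has variance at most $2s^2$, by (8).

For $l\ne j$, the loss does not depend on $y_l$. So $y_l$ is a martingale in stage 2, with mean $a_lb_l+o(1)$. By Steps 1 and 3, the mean of the new $y_j$ is at least $6a$ if $b_j=1$, and at most $-5a$ if $b_j=-1$. Since $1-2^{-1/q}\ge1/(2q)$, the mean of $b_ly_l$ exceeds $a_l'$ by at least $a/(2q)-o(1)$ for every $l$.

By Chebyshev's inequality, the average of $Q$ copies of one coordinate deviates from its mean by more than $a/(3q)$ with probability at most $18A^2q^2/Q$. A union bound completes the proof. ∎

### Amplifying a Codeword

**Proposition 10** *Fix $q$ as above, integers $Q,J\ge1$, and $U,\delta'>0$. For all sufficiently small $\epsilon$ and every integer $T'\ge A^2U^2/(2\sigma^2)$, there is a relay of width $Q$ with $4qJ+2$ stages and duration $T'$ whose output $\mathcal A(x)$ satisfies the following.*

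*(i) For every input $x$, $\ \mathbb E\|\mathcal A(x)\|\le U+\delta'(1+\|x\|^2)$.*

*(ii) If $x$ stores $b$ with all margins equal to $2^{-J}U/\sqrt q$, then*
$$\mathbb E\big\|\mathcal A(x)-Ub/\sqrt q\big\|\le36A^2q^4JU/Q+\delta'(1+\|x\|^2).$$

*Proof.* Starting from equal margins, apply Lemma 9 for $j=1,\dots,q$. The current cell always has a smallest margin, and the whole round doubles every margin. Perform $J$ rounds, and then project onto the box $[-U/\sqrt q,U/\sqrt q]^q$. The duration so far is at most
$$\sum_{i=1}^J\frac{4^{-i}A^2U^2}{\sigma^2}+\mathcal O(1/\epsilon)<T'.$$
Fill the remaining time with a stage whose loss is zero.

By (6), each stage increases the $L^2$ norm of a copy by $\mathcal O(1)$, uniformly over all starting points. Here we take $x^*=0$ for the cones $\mathcal K$, and a fixed point of $C$ for the projections. Pooling does not increase this norm. Hence every copy has $L^2$ norm at most $\|x\|+\mathcal O(1)$ after every stage. This proves (i) and (ii) when $\|x\|$ exceeds a constant independent of $\epsilon$.

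For bounded $x$, the same estimate lets us apply Lemmas 8 and 9 successively. It also gives uniform integrability. So the output differs by $o(1)$ in $L^1$ from the exact projection onto the final box, which has norm at most $U$. This proves (i). In case (ii), that projection equals $Ub/\sqrt q$, except with probability at most $qJ\cdot18A^2q^3/Q+o(1)$. On the exceptional event, its distance from $Ub/\sqrt q$ is at most $2U$. ∎

## Appendix C: Proofs of the Lower Bounds

**Proof of Theorem 6.** Put $U=R/(4A)$. Then $A^2U^2/\sigma^2=T$, and $\epsilon\to0$ as $T\to\infty$. Since $\Phi_n(R)\le LR/\sqrt n+\min\{LR,\beta R^2\}$, it suffices to give one instance for each summand.

*The network.* Group 0 consists of client 1 and $Q-1$ clients with zero loss. It takes $\tau$ local steps, after which client 1 holds a point $X$. A pooled exchange (4) passes $X/Q$ to a relay. The relay consists of at most two projection stages, the last of them pooled, followed by the amplifier of Proposition 10. The amplifier uses all the remaining $T-o(T)$ steps. The final mixing step passes its pooled output back to group 0. Any further clients are isolated and have zero loss.

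For $t\ge\tau$, the first row of $\mathbf W^{T-1:t}$ is supported on a relay group. For $t<\tau$, it is uniform on group 0. Hence
$$G_1=\eta\tau/Q .$$

For each instance, we will specify an event $\mathcal E$ and a word $b$, both determined by $S_1$, and verify this property:

> (P) On $\mathcal E$, the input of the amplifier stores $b$ with margins $\alpha'/Q$, except with probability at most $64d^2n^2\Gamma^2/\tau+o(1)$. The number $\alpha'>0$ does not depend on $Q$ or $\epsilon$.

Given (P), take the least $J\ge1$ with $2^{-J}U/\sqrt q\le\alpha'/Q$. It grows only logarithmically in $Q$. Fix $\iota>0$ and choose the parameters in the following order.

1. Take $\tau$ large, so that the failure probability in (P) is small.
2. Take $Q$ large, so that $G_1\le\delta$ and $36A^2q^4JU/Q$ is small.
3. Take $\delta'$ small. By (6), the second moment of the amplifier's input is bounded uniformly in small $\epsilon$.
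4. Take $T$ large.

Proposition 10 then gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\|x_1^T-Ub/\sqrt q\|\big]\le\iota .\tag{11}$$
The construction uses at most $Q(4qJ+5)$ clients, a number that does not depend on $T$.

*First instance.* Let $q=1$, let $\mathcal D_1$ be uniform on $\{\pm1\}$, and let $f(x,z)=-Lzy_1$. Write $\bar z$ for the mean of $S_1$, and take $\mathcal E=\{\bar z\ne0\}$ and $b=\operatorname{sign}\bar z$.

Given $S_1$, the point $X$ has mean $\eta L\tau\bar ze_1$ and total variance at most $\eta^2L^2\Gamma^2\tau$. On $\mathcal E$ we have $|\bar z|\ge1/n$. Chebyshev's inequality gives (P) with $\alpha'=\eta L\tau/(2n)$. By (11) and (7),
$$\mathrm{gen}_1=L\,\mathbb E[\bar z\,\langle e_1,x_1^T\rangle]\ge LU\,\mathbb E|\bar z|-L\iota\ge\frac{LU}{\sqrt{3n}}-L\iota .$$

*Second instance.* Let $q=24n$. Since $d\ge100n$, the block $\pi$ has at least $2n$ coordinates. Choose words $b_I\in\{\pm1\}^q$, indexed by the subsets $I\subseteq[2n]$, with
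$$\langle b_I,b_{I'}\rangle\le q/2\qquad(I\ne I').$$
Such words exist: by Hoeffding's inequality, random words fail with probability at most $16^ne^{-q/8}<1$. Let $\mathcal D_1$ be uniform on $[2n]$, and define
$$C_z=\{x:\langle y,b_I\rangle\le U\sqrt q/2\ \text{ for all }I\not\ni z\},\qquad f(x,z)=-\ell\pi_z+\tfrac12\phi_\beta(\operatorname{dist}(x,C_z)),$$
where $\ell=\min\{L/2,\ U/(4\eta d\tau)\}$. This loss satisfies Assumption 1. Let $\hat I$ be the set of symbols in $S_1$. Take $b=b_{\hat I}$, and let $\mathcal E$ be the sure event.

Every $C_z$ contains the ball of radius $U/2$ about the origin. A step on the linear term has length at most $\eta\ell d$. So, once $r\le U/4$, the first $\tau$ steps see only the linear term. Put $\alpha=\eta\ell\tau/n$. In $\mathbb E[X\mid S_1]$, the coordinate $\pi_z$ is $\alpha$ times the multiplicity of $z$ in $S_1$, and all other coordinates vanish. The conditional total variance is at most $\alpha^2n^2\Gamma^2/\tau$. Therefore
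$$\mathbb P\big(\|X-\mathbb E[X\mid S_1]\|>\alpha/(8d)\big)\le64d^2n^2\Gamma^2/\tau .\tag{12}$$

We now encode $\hat I$ by two projections. Let $C'$ be the cube $[0,\alpha]^{2n}$ in the first $2n$ coordinates of $\pi$, with all other coordinates zero. It satisfies $\Pi_{C'}\mathbb E[X\mid S_1]=\alpha\mathbf 1_{\hat I}$, where indicator vectors lie in the block $\pi$. With $b_I$ in the block $y$, define
$$\nu_I=2\cdot\mathbf 1_I-\mathbf 1_{[2n]}-b_I,\qquad x_I=\alpha\mathbf 1_I-\frac\alpha{2d}\nu_I,\qquad C''=\operatorname{conv}\{x_I:I\subseteq[2n]\}.$$
Since $\|\nu_I\|^2\le d$, every $I'\ne I$ satisfies
$$\langle\nu_I,x_{I'}-x_I\rangle=-\alpha|I\triangle I'|+\frac{\alpha}{2d}\langle\nu_I,\nu_I-\nu_{I'}\rangle\le0 .$$
Hence $\Pi_{C''}(\alpha\mathbf 1_I)=x_I$, whose block $y$ is $\alpha b_I/(2d)$. Use projection stages onto $C'/Q$ and $C''/Q$. Projections are nonexpansive, so (12) and Lemma 8 give (P) with $\alpha'=\alpha/(4d)$.

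It remains to evaluate the loss at $x^\star=Ub_{\hat I}/\sqrt q$, where the linear term vanishes. If $z\in\hat I$, every $I\not\ni z$ differs from $\hat I$, so $x^\star\in C_z$. Thus $F_{S_1}(x^\star)=0$. If $z\notin\hat I$, the constraint indexed by $\hat I$ gives $\operatorname{dist}(x^\star,C_z)\ge U/2$. At least half of the symbols are of this kind. Since $F_1-F_{S_1}$ is $2L$-Lipschitz, (11) yields
$$\mathrm{gen}_1\ge\tfrac14\phi_\beta(U/2)-2L\iota\ge\tfrac1{32}\min\{\beta U^2,LU\}-2L\iota .$$
Taking $\iota$ small enough in both instances proves the theorem. ∎

**Proof of Corollary 7.** Part (a) follows from Theorem 5, (2) and the bound on $\Phi_N$ in Remark 2.

For (b), apply Theorem 6 with $R=L/\beta$ and $\delta=1/(2\beta\Gamma)$. Take $T$ large and $m=\lfloor\omega^2\beta\Gamma\eta T/(4n)\rfloor$. By (2), $(\epsilon/\epsilon_*)^2=4mn/(\beta\Gamma\eta T)\le\omega^2$. Moreover,
$$B_1+\frac{L^2}{\beta n}\le\frac{2L^2}{\beta n}+\frac{16L^2}{\beta\omega^2}\le\frac{18L^2}{\beta\omega^2},$$
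whereas $\mathrm{gen}_1\ge c_0L^2/\beta$. ∎

**Proof of Theorem 4.** Apply Proposition 10 with $q=1$, $\delta'=1$, $U=2^J/20$ and $Q\ge720A^2J$. The integer $J$ will be large, depending only on $\omega$ and $\Gamma$. Fix a sufficiently small perturbation $\epsilon_0$ and an admissible duration $T'\ge\max\{8000\,\Gamma^2n,\ 1/(\beta\eta)\}$. Put $T=2T'$, so that $L^2/(\beta mn)\le B$.

The amplifier can be rescaled. For $0<\theta\le1$, replace each of its losses $h$ by $\theta^2h(\cdot/\theta)$, and use $\epsilon=\theta\epsilon_0$. Assumption 1 is preserved, and the output becomes $\theta\mathcal A(x/\theta)$.

Let $m'$ be a large multiple of $Q$, and put $N=m'n$ and $\theta=\eta LT'/\sqrt N\le1$. Take $m'$ *data clients* with uniform $z\in\{\pm1\}$ and loss $-Lzy_1$. Add $m'/Q$ rescaled amplifiers. In total there are $m=Pm'$ clients, where $P=4J+3$. Thus $\epsilon=C/\sqrt{mn}$, with $C$ independent of $m'$.

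The data clients take $T'$ local steps. One pooled exchange of width $m'$ passes their mean $X$ to the first groups of all amplifiers, which then run for $T'$ steps. Let $\bar z$ be the mean of the $N$ signs, and put $\Xi=\sqrt N\bar z$. Given $S$, the vector $X/\theta$ has mean $\Xi e_1$ and total variance at most $\Gamma^2n/T'\le20^{-3}$. If $|\Xi|\ge1/10$, it therefore stores $\operatorname{sign}\Xi$ with margin $1/20$, with probability at least $19/20$.

Let $Y$ be the first coordinate of $\mathcal A(X/\theta)$. Proposition 10 gives
$$\mathbb E[Y\operatorname{sign}\Xi\mid S]\ge\begin{cases}0.85\,U-2-\Xi^2,&|\Xi|\ge1/10,\\ -U-2-\Xi^2,&|\Xi|<1/10.\end{cases}$$
We have $1/\sqrt3\le\mathbb E|\Xi|\le1$ and $\mathbb E|\Xi|^3\le\sqrt3$. So, for $U\ge80$,
$$\mathbb E[\Xi Y]\ge(0.85/\sqrt3-0.185)\,U-4\ge U/4 .$$

The other clients have point-mass distributions, so $F(x)-F_S(x)=L\bar zy_1/P$. This is linear in $x$, and we can add up the contributions of the final local models.

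- The data clients restart from a point independent of $S$ and take $T'$ more steps. Their contribution is a positive multiple of $\mathbb E\bar z^2$.
- The relay groups other than the last ones end with models independent of $S$. They contribute zero.
- The last groups hold the amplifiers' outputs and form a fraction $1/P$ of the network.

Therefore
$$\mathrm{gen}\ge\frac{L\theta}{P^2\sqrt N}\cdot\frac U4=\frac{U}{24P\Gamma}\,B=\frac{2^J}{480(4J+3)\Gamma}\,B .$$
For large $J$, this is at least $2\omega B\ge\omega\big(B+L^2/(\beta mn)\big)$. ∎
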